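\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oM}{\overline{M}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Yu}{\mathbf{Y}^{\mathrm{up}}}
\newcommand{\Yl}{\mathbf{Y}^{\mathrm{lo}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
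\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Phase Transitions and Airy Laws for Discrete-Time\\ Join-the-Shortest-Queue with Many Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady state of Join-the-Shortest-Queue in discrete time, where all the arrivals of a slot join one queue. There are $N$ identical servers with bounded services, and the spare capacity per server is $\delta=\beta N^{-\alpha}$. For batches of size $O(N)$ and variance proportional to $N$, the scaled total queue length was known to have an exponential limit when $\alpha>4$, and the range $1<\alpha\le4$ was left open. We prove that this limit holds if and only if $\alpha>2$. When each batch is a sum of $N$ i.i.d.\ bounded variables, we also find the limit law of the shortest queue for every $\alpha\neq3/4$. It is empty with high probability for $\alpha<3/4$ and asymptotically exponential for $\alpha>3/2$. Between these values there is a new phase: the shortest queue is of order $\delta^{-1/3}$, and its limit density is a squared Airy function. At $\alpha=3/2$, the limit of the centered total queue length is an exponential variable plus an independent tilted Brownian excursion area. These laws arise because the ranked queue lengths form a staircase whose fluctuations behave like a random interface pressed against a wall.
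\end{abstract}

\section{Introduction}

The exponential law for a heavily loaded queue is due to Kingman~\cite{kingman}. The same law governs the total queue length of a fixed number of servers under Join-the-Shortest-Queue (JSQ). In the standard discrete-time model, all the arrivals of a slot are sent to one queue. For this model the steady-state limit has been obtained by the drift method~\cite{ES}, by the transform method~\cite{HM1}, and by Stein's method in the note of Zhou and Shroff~\cite{ZS1}. That note controls the Wasserstein distance to the exponential law by one cross term, the expected product of the total queue length and the unused service.

It is natural to ask what survives when the number of servers $N$ grows and the spare capacity per server is of order $N^{-\alpha}$. In the Markovian continuous-time model, where jobs are routed one at a time, the answer is known for $\alpha=1/2$~\cite{EG,Br}, for $1/2<\alpha<1$~\cite{ZBM} and for $\alpha=1$~\cite{GW}, and the exponential law holds for all $\alpha>1$~\cite{JHM}. Much less is known in discrete time. Hurtado-Lange and Maguluri~\cite{HM2} proved the exponential law for $\alpha>4$ and left $1<\alpha\le4$ open.\footnote{As pointed out in~\cite{ZS2}, the range $\alpha>2$ stated in a first version of~\cite{HM2} came from treating the batch size as bounded in $N$.} Zhou and Shroff~\cite{ZS2} reached $\alpha>4$ for a wider class of policies by bounding their cross term. We know of no later improvement. Both proofs treat the differences between queues as an error.

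In this paper we determine those differences for JSQ. A batch contains about $\mu N$ jobs, where $\mu$ is the service rate, so the servers are refilled nearly in rotation. The ranked queue lengths therefore stay near a translate of the \emph{staircase} $(\mu,2\mu,\dots,N\mu)$, which holds about $\mu N^2/2$ jobs. Under the assumptions of~\cite{HM2}, we first show that the exponential law holds exactly when $\alpha>2$. We then assume that a batch is a sum of $N$ i.i.d.\ bounded variables and obtain the following phase diagram. Here $\oM$ is the shortest queue length, which is the number of jobs that a batch finds ahead of it, and $\oW$ is the total queue length.

\begin{center}
\begin{tabular}{l|l|l}
load & $\oM$: scale and limit & $\oW-\mu N^2/2$: scale and limit\\ \hline
$0<\alpha<3/4$ & zero with high probability & \\
$3/4<\alpha<3/2$ & $N^{\alpha/3}$, squared Airy density & $N^{1+\alpha/3}$, explicit constant\\
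$\alpha=3/2$ & $N^{1/2}$, mixture of squared Airy densities & $N^{3/2}$, exponential $+$ tilted excursion area\\
$\alpha>3/2$ & $N^{\alpha-1}$, exponential & $N^{\alpha}$, exponential
\end{tabular}
\end{center}

Thus the transitions occur at $3/4$ and $3/2$, rather than at the values $1/2$ and $1$ of the continuous-time model. The limits depend on the arrival and service laws only through their first two moments. With deterministic services, they are also limit laws for the waiting time of a nearly deterministic $D/GI/N$ queue. We do not identify the limit at $\alpha=3/4$.

The main step compares the ranked queues with ranked Brownian particles on a circle, reflected at the staircase. The stationary law of these particles is an explicit interface above a wall. As in Stein's method, we apply one step of each dynamics to a stationary law and bound the discrepancy, but our step lasts many slots. In place of gradient bounds we use monotonicity and a small change of drift. No estimate of the mixing time is needed.

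Several ingredients come from earlier work. The monotone ranked recursion is that of Kiefer and Wolfowitz~\cite{KW}, and its link with $\ell^1$ contraction is the principle of Crandall and Tartar~\cite{CT}. Airy limits for paths above a wall are due to Ferrari and Spohn~\cite{FS} and, for area-tilted random walks, to Ioffe, Shlosman and Velenik~\cite{ISV}. Majumdar and Comtet~\cite{MC} found the excursion area in periodic interfaces, and reflected interface dynamics appear in~\cite{FO}. Nearly deterministic queues and rank-based routing have been studied in other regimes in~\cite{SW} and~\cite{BBL}. Our contribution is the reduction of the stationary queueing system to an interface, and the phase diagram that follows from it.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:exp} finds the threshold for the exponential law. Sections~\ref{sec:stair}, \ref{sec:airy} and~\ref{sec:zero} treat $\alpha>3/2$, $3/4<\alpha\le3/2$ and $\alpha<3/4$. The supporting estimates are proved in the appendix.

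\section{Model and preliminaries}
\label{sec:model}

There are $N$ servers, each with an infinite buffer. In slot $t$, a batch of $A(t)$ jobs joins a shortest queue $n^*(t)$, with ties broken at random. Server $n$ then offers $S_n(t)$ units of service, so that
\[
Q_n(t+1)=\big(Q_n(t)+A(t)\mathbf 1\{n=n^*(t)\}-S_n(t)\big)^+ .
\]
The $S_n(t)$ are i.i.d.\ on $\{0,\dots,S_{\max}\}$, with a fixed law of mean $\mu>0$ and variance $\nu^2$. The $A(t)$ are i.i.d.\ on $\{0,\dots,NA_{\max}\}$ and independent of the services. For fixed $\alpha,\beta>0$ we assume
\[
\E A(t)=\lambda=N(\mu-\delta),\qquad \delta=\beta N^{-\alpha},\qquad \Var A(t)=N\sigma_N^2,\qquad \sigma_N^2\to\sigma^2,\qquad \sigma^2+\nu^2>0 .
\]
From Section~\ref{sec:stair} on, we add the following assumption, which covers binomial arrivals for example.

\begin{assumption}[Many sources]
\label{ass}
$A(t)$ is a sum of $N$ i.i.d.\ variables with values in $\{0,\dots,A_{\max}\}$.
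\end{assumption}

We use the parameters
\[
\epsilon=N\delta,\qquad L=\mu N,\qquad v=\sigma_N^2+\nu^2,\qquad \theta=\frac{2\delta}{v},\qquad a=\Big(\frac{\mu^2}{2\theta}\Big)^{1/3}\asymp N^{\alpha/3},
\]
and the staircase $\p=(\mu,2\mu,\dots,N\mu)$. Let $W(t)=\sum_nQ_n(t)$ and $M(t)=\min_nQ_n(t)$. The drift of $\sum_nQ_n^2$ is at most a constant minus $2\delta W$, so a stationary law exists. We fix one, and let $\Q(t)$, $t\in\mathbb Z$, be the stationary process. We write $\oW=W(0)$ and $\oM=M(0)$, and let $\R$ be $\Q(0)$ sorted in increasing order.

\textbf{Notation.} $N$ is always large, and $c,C$ are positive constants independent of $N$. The variable $Z$ is exponential with mean one, and $d_W$ is the Wasserstein-1 distance. For vectors, $\norm{\cdot}$ is the $\ell^1$ norm, $\osc\x=\max_ix_i-\min_ix_i$, and $c_\x(z)=\#\{i:x_i\le z\}$. Inequalities, maxima and the addition of scalars act coordinatewise. We put $S_n[s,t)=\sum_{s\le u<t}S_n(u)$ and $S_n[t]=S_n[0,t)$, and use the same notation for the net input $X(t)=A(t)-\sum_nS_n(t)$.

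An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $V\prec r$, or $V=O_\prec(r)$, if $|V|\le N^\kappa r$ w.o.p.\ for every $\kappa>0$. These estimates are uniform in their parameters, so polynomially many of them hold at once. If $r\ge1$ and $\E V^2\le N^C$, then $V\prec r$ gives $\E|V|\le N^{o(1)}r$. The symbol $\err$ denotes a deterministic quantity that is at most $N^{5/4+o(1)}$ and may change from line to line.

We often use the following form of Hoeffding's inequality, obtained by clipping. Let $V_n$ be polynomially many independent variables with $\E V_n^2\le N^C$. If each $V_n$ lies w.o.p.\ in a deterministic interval of length $d_n$, then
\begin{equation}
\label{eq:hoeff}
\sum_n(V_n-\E V_n)\prec1+\Big(\sum_nd_n^2\Big)^{1/2}.
\end{equation}

\textbf{Ranked dynamics.} The servers are identical, so services may be assigned by rank. One slot then maps a sorted real vector $\x$ to $\sort((\x+A\mathbf e_1-\mathbf S)^+)$. Let $\Phi_t$ be the composition of $t$ independent such maps. Let $F_t$ be the same composition without the positive parts, which we call the \emph{free system}. Random arguments of these maps are taken independent of the maps. In particular, $\Phi_t\R$ has the law of $\R$.

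\begin{lemma}
\label{lem:mono}
\begin{enumerate}[(a)]
\item For $T=\Phi_t$ or $T=F_t$, we have $\norm{(T\x-T\x')^+}\le\norm{(\x-\x')^+}$. Hence $T$ is monotone and nonexpansive in $\ell^1$.
\item $F_t(\x+c)=F_t\x+c$ for real $c$. Also $F_t\x\le\Phi_t\x$, with equality if $F_s\x\ge0$ for all $s\le t$.
\item $\R$ stochastically dominates $\sort\big((A(k)-S_k[k])_{1\le k\le N}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\norm{(\sort\x-\sort\x')^+}=\int(c_{\x'}-c_\x)^+dz\le\norm{(\x-\x')^+}$, and (b) follows by induction. For (c), use $\Phi_N\R\ge\Phi_N\mathbf 0$. In a system that starts empty, we may break ties so that the first $N$ batches go to different servers.
\end{proof}

\begin{lemma}
\label{lem:spread}
\begin{enumerate}[(a)]
\item $\osc\R\le CN$ w.o.p. Under Assumption~\ref{ass}, $\osc\R\le L+O_\prec(\sqrt N)$.
\item Under Assumption~\ref{ass}, if $\osc\x\le L+w$ with $0\le w\le L$, and $t\le N^3$, then $\osc F_t\x\le L+w+O_\prec(\sqrt N)$.
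\item There is $C$ such that $(\E\oW^m)^{1/m}\le C_mN^C$ for all $m\ge1$, and such that w.o.p.\ $M(-k)=0$ for some $0\le k\le N^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

Since the moments are finite, the mean drift of $\sum_nQ_n^2$ vanishes. Expanding the square gives
\begin{equation}
\label{eq:quad}
\E\oW=\frac{\lambda}{\mu}\,\E\oM+\frac{\lambda^2}{2\mu}+O(N).
\end{equation}

\section{The exponential law for the total queue length}
\label{sec:exp}

We begin with the question left open in~\cite{HM2}. This section does not use Assumption~\ref{ass}.

\begin{theorem}
\label{thm:exp}
$\theta\oW$ converges in distribution to $Z$ if and only if $\alpha>2$. In that case $d_W(\theta\oW,Z)=O(N^{2-\alpha})$.
\end{theorem}
\begin{proof}
\textbf{Step 1: The pooled queue.} Let $\alpha>1$ and $q=\sup_{j\ge0}X[-j,0)$. We have $|X|\le CN$, $\E X=-N\delta$ and $\Var X=Nv$. By Taylor expansion, $\E e^{\theta'X}=1$ has a root $\theta'=\theta(1+O(N\delta))$. Optional stopping, as in~\cite{kingman70}, gives $e^{-\theta'(z+NA_{\max})}\le\PP(q>z)\le e^{-\theta'z}$ for $z\ge0$. Hence
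\begin{equation}
\label{eq:pool}
d_W(\theta q,Z)=O(N\delta).
\end{equation}

\textbf{Step 2: Comparison.} This step holds for all $\alpha$. Let $-k$ be the last time up to $0$ at which some queue is empty. No service is unused in slots $-k,\dots,-1$. Therefore
\begin{equation}
\label{eq:loynes}
W(0)\ge W(-j)+X[-j,0)\quad\text{for all }j\ge0,\quad\text{with equality for }j=k .
\end{equation}
Since $W(-k)\le N\osc\Q(-k)$, Lemma~\ref{lem:spread} gives
\begin{equation}
\label{eq:crude}
q\le\oW\le q+CN^2\quad\text{w.o.p.}
\end{equation}
Together with~\eqref{eq:pool}, this proves the bound for $\alpha>2$.

\textbf{Step 3: Necessity.} By Lemma~\ref{lem:mono}(c), $\oW$ dominates a variable with mean $(\mu/2-o(1))N^2$ and variance $O(N^2)$. If $\alpha\le2$, it follows that $\PP(\theta\oW\ge c)\to1$ for some $c>0$. So the limit cannot be $Z$.
\end{proof}

\section{The staircase law for $\alpha>3/2$}
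\label{sec:stair}

We now show that the error of order $N^2$ in~\eqref{eq:crude} is deterministic up to $N^{3/2+o(1)}$. Three estimates are needed, and the first two will be used again in the next section. Put
\[
r(t)=(t+N)^{1/4}+(t/N)^{1/2}.
\]
This is the scale on which a staircase fluctuates over $t$ slots of the free system.

\begin{lemma}
\label{lem:below}
Under Assumption~\ref{ass} with $\alpha>3/4$, we have $\R\ge\p-O_\prec(\sqrt N)$ and $\E\norm{(\p-\R)^+}\le\err$.
\end{lemma}

\begin{lemma}
\label{lem:barrier}
Under Assumption~\ref{ass} with $\alpha>3/4$, there is a random sorted vector $\x^\circ\ge0$ with $\norm{\x^\circ-\p}_\infty\prec\sqrt N$ and $\E\norm{\x^\circ-\p}\le\err$ such that, for $0\le t\le N^{2.6}$:
\begin{enumerate}[(a)]
\item $F_t\x^\circ\ge-\delta t-O_\prec(r(t))$;
\item if $t\ge N$, then $\norm{F_t\x^\circ-\p+\delta t}_\infty\prec\sqrt N+r(t)$;
\item if $t\ge N$ and $\kappa>0$ is fixed, then $\E\norm{(F_t\x^\circ-\p+\delta t-N^\kappa r(t))^+}\le\err$.
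\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:flat}
Under Assumption~\ref{ass} with $\alpha>3/2$, fix $0<\kappa\le1/20$ and let $\Delta=N\lceil N^{1+\kappa}\rceil$. If $\osc\x\le L+N^{1/2+\kappa}$, then $\osc(F_\Delta\x-\p)\le CN^{1/2+2\kappa}$ w.o.p.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:below}, \ref{app:barrier} and~\ref{app:flat}.

\begin{theorem}
\label{thm:stair}
Suppose that Assumption~\ref{ass} holds and $\alpha>3/2$. Then $\norm{\R-\p-\oM}_\infty\prec\sqrt N$, and
\[
d_W\big(\theta(\oW-\mu N^2/2),Z\big)+d_W\big(\theta N\oM,Z\big)\le N^{3/2-\alpha+o(1)}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: Collapse onto a staircase.} Take $\kappa$ and $\Delta$ as in Lemma~\ref{lem:flat}, and let $b=N^{1/2+2\kappa}$. Then $b\ge\delta\Delta+N^\kappa r(\Delta)$. By Lemmas~\ref{lem:below} and~\ref{lem:barrier}, w.o.p.\ $\R+2b\ge\x^\circ+b$, and hence $F_t(\R+2b)\ge0$ for all $t\le\Delta$. On this event,
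\[
F_\Delta\R\le\Phi_\Delta\R\le\Phi_\Delta(\R+2b)=F_\Delta\R+2b .
\]
Lemmas~\ref{lem:spread}(a) and~\ref{lem:flat} now give $\osc(\Phi_\Delta\R-\p)\le Cb$ w.o.p. Since $\Phi_\Delta\R$ has the law of $\R$ and $\kappa$ is arbitrarily small, the first assertion follows.

\textbf{Step 2: Comparison.} By Step 1, $W(t)=\mu N^2/2+NM(t)+O_\prec(N^{3/2})$ simultaneously for polynomially many $t$. The supremum defining $q$ is attained w.o.p.\ at some $j\le N^C$, by Hoeffding's inequality. Apply~\eqref{eq:loynes} at this $j$, where $M(-j)\ge0$, and at $j=k$, where $M(-k)=0$. We get
\[
\oW=\mu N^2/2+q+O_\prec(N^{3/2}),\qquad N\oM=q+O_\prec(N^{3/2}).
\]
Equation~\eqref{eq:pool} finishes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stair} evaluates the cross term of~\cite{ZS1}. Let $U(t)$ be the total unused service in slot $t$. The zero drift of $W^2$ gives $\E[W(t+1)U(t)]=\epsilon(\E\oW-1/\theta+O(N))$, which is asymptotic to $\tfrac12\mu\beta N^{3-\alpha}$. The bound in~\cite{ZS2} is $N^{5-\alpha+o(1)}$. We also obtain $d_W(\theta\oW,Z)\sim\theta\mu N^2/2$, so the rate in Theorem~\ref{thm:exp} is exact under Assumption~\ref{ass}.
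\end{remark}

\section{The Airy laws for $3/4<\alpha\le3/2$}
\label{sec:airy}

In this range the fluctuations of the staircase are as large as its height above zero, and the pooled queue no longer describes the system. Its role is taken by the \emph{interface} $\h=(h_i)_{i\in\mathbb Z/N\mathbb Z}$ with density proportional to
\begin{equation}
\label{eq:gibbs}
\exp\Big(-\theta\sum_ih_i\Big)\,\mathbf 1\{h_i\ge0\text{ and }h_{i+1}-h_i\ge-\mu\text{ for all }i\}.
\end{equation}
Let $-\omega_1>-\omega_2>\cdots$ be the zeros of the Airy function, so that $\omega_1\approx2.338$. For $u>0$ and $0<\tau<\infty$, define
\[
\psi_k(u)=\frac{\Ai(u-\omega_k)}{|\Ai'(-\omega_k)|},\qquad
\pi_\tau(u)=\frac{\sum_ke^{-\tau\omega_k}\psi_k(u)^2}{\sum_ke^{-\tau\omega_k}},\qquad \pi_\infty(u)=\psi_1(u)^2 .
\]
Let $\mathcal B$ be the area of the standard Brownian excursion. Let $\mathcal B_\gamma$ be independent of $Z$, with law proportional to $e^{-\gamma x}\PP(\mathcal B\in dx)$.

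\begin{proposition}
\label{prop:gibbs}
In~\eqref{eq:gibbs}, take any sequence $\theta\asymp N^{-\alpha}$ with $0<\alpha\le3/2$. Let $a=(\mu^2/2\theta)^{1/3}$, and suppose that $N\theta a\to\tau\in(0,\infty]$.
\begin{enumerate}[(a)]
\item $h_0/a$ converges in $d_W$ to the law with density $\pi_\tau$, and each of its moments stays bounded. In particular, $\max_ih_i\prec a$.
\item If $w=o(a^2)$, then $\E\max_{|i|\le w}|h_i-h_0|=o(a)$.
\item If $\tau=\infty$, then $\sum_ih_i/(Na)\to2\omega_1/3$ in $L^1$. If $\tau<\infty$, then $\theta\sum_ih_i\to Z+\gamma\mathcal B_\gamma$ in $d_W$, where $\gamma=\sqrt{2\tau^3}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gibbs}.
\end{proof}

Next we give the interface a dynamics. Consider the convex polyhedra
\[
K=\{\y:y_1\le\dots\le y_N\le y_1+L\},\qquad K_+=\{\y\in K:\y\ge\p\}.
\]
Both are closed under coordinatewise maxima and minima, and $K_+$ is the support of $\Y=\p+\h$. Take a Brownian motion started at $\y$ whose coordinates are independent, with variance $v$ and drift $-\delta'$. Let $G^{\delta'}_t\y$ and $\Psi^{\delta'}_t\y$ be its normal reflections in $K$ and in $K_+$. These exist and are unique path by path~\cite{Tanaka}. Write $G_t=G_t^\delta$. Since $K$ is invariant under adding scalars, $G_t^{\delta'}(\y+c)=G_t\y+c+(\delta-\delta')t$.

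\begin{proposition}
\label{prop:couple}
Suppose that Assumption~\ref{ass} holds and $3/4<\alpha\le3/2$. Fix a small $\kappa>0$. Let $0<\delta'\le2\delta$, and let $\Delta$ be a multiple of $N$ with $2N\le\Delta\le a^4N^{-\kappa}$.
\begin{enumerate}[(a)]
\item $\Psi_t^{\delta'}$ preserves the law of $\Y$ with $\theta$ replaced by $2\delta'/v$. It is monotone, and $G_t^{\delta'}\le\Psi_t^{\delta'}$ on $K_+$.
\item If $\y\in K$ and $\y\ge\p+2\delta\Delta+N^\kappa r(\Delta)$, then $\E\norm{\Psi_\Delta^{\delta'}\y-G_\Delta^{\delta'}\y}\le1$.
\item If $\y\in K$ and $0\le\y-\p\le N^{0.55}$, then there is a coupling with $\E\norm{F_\Delta\y-G_\Delta\y}\le\err$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:couple}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:airy}
Suppose that Assumption~\ref{ass} holds and $3/4<\alpha\le3/2$. Then $d_W(\oM,h_0)=o(a)$, and there is a coupling with
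\begin{equation}
\label{eq:main}
\E\norm{\R-\p-\h}=o(Na).
\end{equation}
Consequently, the following limits hold in $d_W$.
\begin{enumerate}[(a)]
\item If $\alpha<3/2$, then $\oM/a$ converges to the law with density $\Ai(u-\omega_1)^2/\Ai'(-\omega_1)^2$ on $u>0$, and $(\oW-\mu N^2/2)/(Na)\to2\omega_1/3$. Moreover,
\[
\E\oM\sim\frac{2\omega_1}{3}\Big(\frac{\mu^2(\sigma^2+\nu^2)}{4\delta}\Big)^{1/3}.
\]
\item If $\alpha=3/2$, let $\gamma=2\beta\mu/(\sigma^2+\nu^2)$ and $\tau=(\gamma^2/2)^{1/3}$. Then $\oM/a$ converges to the law with density $\pi_\tau$, and $\theta(\oW-\mu N^2/2)\to Z+\gamma\mathcal B_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with the one-sided transport cost
\[
d(\V,\V')=\inf\E\norm{(\V-\V')^+},
\]
where the infimum is over all couplings. It depends only on the two laws, and gluing couplings gives the triangle inequality. By Lemma~\ref{lem:mono}(a), it does not increase when $\Phi_t$, or $F_t$, is applied to both arguments.

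\textbf{Step 1: Scales.} Let $\kappa=(\alpha/3-1/4)/20$, so that $a\asymp N^{1/4+20\kappa}$. Put
\[
\Delta=N\lfloor a^4N^{-1-8\kappa}\rfloor,\qquad b=aN^{-\kappa},\qquad g=N^{-\kappa}\delta\Delta\asymp aN^{-9\kappa}.
\]
Since $2N\le\Delta\le N^2$, we have $r(\Delta)\le CaN^{-2\kappa}$, and so $b\ge2\delta\Delta+N^{\kappa/2}r(\Delta)$. We apply Proposition~\ref{prop:couple} with $\kappa/2$ and drop the subscript $\Delta$.

Let $\delta'=\delta(1-N^{-\kappa})$ and $\delta''=\delta(1+N^{-\kappa})$, so that $G^{\delta'}=G+g$ and $G^{\delta''}=G-g$. Let $\Yu$ and $\Yl$ be the versions of $\Y$ that are stationary for $\Psi^{\delta'}$ and $\Psi^{\delta''}$, and let $\widehat\Y=\Yl\vee(\p+b)$. By Proposition~\ref{prop:gibbs}(a), $\Yu$ and $\widehat\Y$ satisfy the hypothesis of Proposition~\ref{prop:couple}(c) w.o.p., and they have polynomially bounded moments.

\textbf{Step 2: One step from above.} By the stationarity of $\R$,
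\begin{align*}
d(\R,\Yu+b-g)\le{}&\underbrace{d(\Phi\R,\Phi(\Yu+b))}_{\mathcal T_1}+\underbrace{d(\Phi(\Yu+b),F(\Yu+b))}_{\mathcal T_2}\\
&+\underbrace{d(F\Yu,G\Yu)}_{\mathcal T_3}+\underbrace{d(G\Yu+g,\Yu)}_{\mathcal T_4}.
\end{align*}
We have $\mathcal T_1\le d(\R,\Yu+b)$, and $\mathcal T_3\le\err$ by Proposition~\ref{prop:couple}(c). Also $\mathcal T_4=0$, because $G\Yu+g\le\Psi^{\delta'}\Yu$, which has the law of $\Yu$.

For $\mathcal T_2$, let $\x\ge\p+b$ be sorted and put $\x'=\x\vee(\x^\circ+b)$. Then $\norm{\x'-\x}\le\norm{\x^\circ-\p}$. By Lemmas~\ref{lem:mono} and~\ref{lem:barrier}(a), $\Phi\x'=F\x'$ w.o.p., and always $\norm{\Phi\x'-F\x'}\le N\Delta S_{\max}$. Both maps are nonexpansive, so $\E\norm{\Phi\x-F\x}\le\err$. We conclude that
\begin{equation}
\label{eq:up}
d(\R,\Yu+b-g)\le d(\R,\Yu+b)+\err .
\end{equation}

\textbf{Step 3: One step from below.} By the stationarity of $\Yl$,
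\[
d(\Yl,\R+b-g)\le d(\Psi^{\delta''}\Yl,G\widehat\Y-g)+d(G\widehat\Y,F\widehat\Y)+d(F\widehat\Y,F(\R+b))+d(F\R,\R).
\]
The first term is at most $1$, by $\Psi^{\delta''}\Yl\le\Psi^{\delta''}\widehat\Y$ and Proposition~\ref{prop:couple}(b). The second is at most $\err$. The third is at most $d(\Yl,\R+b)+\E\norm{(\p-\R)^+}$. The fourth vanishes because $F\R\le\Phi\R$. With Lemma~\ref{lem:below}, this gives
\begin{equation}
\label{eq:lo}
d(\Yl,\R+b-g)\le d(\Yl,\R+b)+\err .
\end{equation}

\textbf{Step 4: From one step to the stationary laws.} Let $(\V,\V')$ be $(\R,\Yu)$ or $(\Yl,\R)$. Choose a coupling that attains $d(\V,\V'+b-g)$ within $1$, and let $I=\{i:V_i>V_i'+b\}$. Pointwise,
\[
\norm{(\V-\V'-b+g)^+}\ge\norm{(\V-\V'-b)^+}+g|I| .
\]
So~\eqref{eq:up} and~\eqref{eq:lo} imply $g\,\E|I|\le\err$. To control the coordinates in $I$ we use the following claim, proved in Appendix~\ref{app:tail}.

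\begin{claim}
\label{clm:tail}
With $H=aN^\kappa$, we have $\E\norm{(\R-\p-H)^+}\le\err$.
\end{claim}

For each $i$,
\[
(V_i-V_i')^+\le b+H\mathbf 1\{i\in I\}+(V_i-\mu i-H)^+ +(\mu i-V_i')^+ .
\]
Sum over $i$, and use Claim~\ref{clm:tail}, Lemma~\ref{lem:below} and Proposition~\ref{prop:gibbs}(a). For both pairs,
\[
d(\V,\V')\le Nb+(H/g+1)\err\le N^{1-\kappa}a+N^{5/4+10\kappa+o(1)}=o(Na).
\]

If $f_1,f_2$ are the densities~\eqref{eq:gibbs} with parameters $\theta_1\ge\theta_2$, then $f_1(\x\wedge\y)f_2(\x\vee\y)\ge f_1(\x)f_2(\y)$. By the Holley--Preston theorem~\cite{Preston}, this inequality implies that the second law dominates the first. Thus $\Yl\le\Y\le\Yu$ stochastically. By Proposition~\ref{prop:gibbs}(a), their expected coordinate sums differ by $o(Na)$. Hence $d(\R,\Y)=o(Na)$ and $\E\sum_i(Y_i-R_i)\le o(Na)$. The identity $\norm{\R-\Y}=2\norm{(\R-\Y)^+}+\sum_i(Y_i-R_i)$ proves~\eqref{eq:main}.

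\textbf{Step 5: The shortest queue.} The bound~\eqref{eq:main} concerns typical ranks, so the lowest rank needs a separate argument. We follow the queues as they drain. This gives the next claim, proved in Appendix~\ref{app:min}.

\begin{claim}
\label{clm:min}
There is a coupling with $\E(\oM-h_0)^+=o(a)$.
\end{claim}

By~\eqref{eq:main}, $\E\oW=\mu N^2/2+N\E h_0+o(Na)$. Since $\lambda=L-\epsilon$ and $\epsilon=o(a)$, equation~\eqref{eq:quad} gives $\E\oM=\E h_0+o(a)$. With Claim~\ref{clm:min}, this yields $d_W(\oM,h_0)=o(a)$. Parts (a) and (b) now follow from Proposition~\ref{prop:gibbs}, because $2(N\theta a)^3=(\theta\mu N^{3/2})^2$.
\end{proof}

\begin{remark}
When $\nu=0$, the vector $\R/\mu$ is the stationary Kiefer--Wolfowitz vector of a first-come-first-served $D/GI/N$ queue with unit interarrival times and service times $A/\mu$. The squared coefficient of variation of these service times is of order $1/N$. The waiting time is $\oM/\mu$, so in this range of loads its mean is of order $\delta^{-1/3}$.
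\end{remark}

\section{The zero-waiting law for $\alpha<3/4$}
\label{sec:zero}

The limits in Theorems~\ref{thm:stair} and~\ref{thm:airy} have densities, so $\PP(\oM=0)\to0$ for $\alpha>3/4$. The opposite holds below $3/4$.

\begin{theorem}
\label{thm:zero}
Suppose that Assumption~\ref{ass} holds and $0<\alpha<3/4$. Then $\oM=0$ w.o.p.
\end{theorem}
\begin{proof}
\textbf{Step 1: Independent batches.} For $k\ge1$, let $V_s(k)$ be $A(s)$ minus the service offered by server $n^*(s)$ in slots $s,\dots,s+k-1$. From the slot in which that server is chosen again, use fresh independent services instead. No service variable is used twice, and each choice is made before the services of its slot are drawn. So the processes $V_s$ are i.i.d.

Let $D_t=\#\{k\ge1:V_{t-k}(k)+\delta k/2>0\}$ and $k_0=\lambda/(\mu-\delta/2)$. The walk $S_1[k]-\delta k/2$ has bounded steps and drift bounded away from zero. After first passing a level, it spends $O(1)$ expected time below that level. Wald's identity therefore gives $\E D_t\le k_0+C$. W.o.p., the indicators in $D_t$ equal $1$ for $k<k_0-N^{1/2+\kappa}$ and $0$ for all $k>k_0+N^{1/2+\kappa}$. By~\eqref{eq:hoeff}, $D_t\le k_0+O_\prec(N^{1/4})$. Since $N-k_0\ge cN^{1-\alpha}$ and $1-\alpha>1/4$, we have $D_t<N$ w.o.p.

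\textbf{Step 2: Induction.} By Lemma~\ref{lem:spread}(c) and Markov's inequality, there is $C$ such that w.o.p.\ $M(s)\le\delta|s|/2$ for all $s\le-N^C$. Also, w.o.p.\ $D_t<N$ for all $-N^C\le t\le0$. On these events, let $-N^C<t\le0$ and suppose that $M(s)\le\delta|s|/2$ for all $s<t$.

If $M(t)>\delta|t|/2$, then every queue is positive. So each queue equals $M(s)+V_s(t-s)$, where $s$ is the last slot in which it was chosen. These $N$ slots are distinct, and each satisfies $V_s(t-s)+\delta(t-s)/2>0$. This contradicts $D_t<N$. Hence $M(t)\le\delta|t|/2$ for all $t\le0$, and $M(0)=0$.
\end{proof}

\section{Conclusion}

For discrete-time JSQ in the model of Section~\ref{sec:model}, the classical exponential limit holds exactly when $\alpha>2$. With many independent sources, waiting begins at $\alpha=3/4$, follows an Airy law up to $\alpha=3/2$, and is exponential beyond that point. The limit at $\alpha=3/4$ and a convergence rate in Theorem~\ref{thm:airy} remain open, as do other routing policies and heterogeneous servers.

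\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:spread}}
\label{app:spread}

Let $n$ be a longest queue of the stationary system at time $t$. We may assume that it is positive. Let $s=t-k$ be the last slot in which it was chosen. Such a slot exists, since otherwise $Q_n(u)\to\infty$ as $u\to-\infty$, contrary to stationarity. Then
\[
M(s)+A(s)-S_n[s,t)=Q_n(t)\ge W(t)/N\ge M(s)+X[s,t)/N .
\]
So $S_n[s,t)+X[s,t)/N\le NA_{\max}$. For fixed $n$ and $k$, the left side is a sum of $k$ i.i.d.\ bounded terms of mean $\mu-\delta$. Hoeffding's inequality and a union bound give $\PP(k>j)\le CNe^{-cj}$ for $j\ge CN$. Since $M(t)\ge M(s)-\max_{n'}S_{n'}[s,t)$,
\[
\osc\Q(t)\le A(s)+\max_{n'}S_{n'}[s,t)-S_n[s,t)=A(s)+O_\prec(\sqrt N).
\]
Under Assumption~\ref{ass}, each of the last $CN$ batches is at most $L+O_\prec(\sqrt N)$. This proves (a). The same argument proves (b): if server $n$ has never been chosen, take $s=0$ and use $\osc\x$ in place of $A(s)$.

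We also obtain $\osc\Q(t)\le NA_{\max}+kS_{\max}$, whose $L^m$ norm is at most $C_mN$. For (c), now let $-k$ be the last time up to $0$ at which $M=0$. It is finite, since otherwise $W(-j)=W(0)-X[-j,0)\to\infty$. From $W(0)=W(-k)+X[-k,0)$ we get
\[
W(0)+\epsilon k/3\le\sup_{j\ge0}\big(N\osc\Q(-j)-\epsilon j/3\big)+\sup_{j\ge0}\big(X[-j,0)+2\epsilon j/3\big).
\]
Summing over $j$ bounds the $m$th moment of the first supremum by $(1+3/\epsilon)\E(1+N\osc\R)^{m+1}$. The second is the maximum of a walk with drift $-\epsilon/3$ and steps $O(N)$, so its tail at $z$ is at most $e^{-c\epsilon z/N^2}$. Hence $W(0)$ and $k$ have $L^m$ norms at most $C_mN^C$, with $C$ independent of $m$. This proves (c). \qed

\section{Proof of Lemma~\ref{lem:below}}
\label{app:below}

Note that $\epsilon\le N^{1/4}$. The independent variables $V_k=A(k)-S_k[k]$ satisfy $V_k=\mu(N+1-k)+O_\prec(\sqrt N)$. With Lemma~\ref{lem:mono}(c), this gives the first assertion.

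For the second, it suffices to bound the mean of $\norm{\sort\V-\p}=\int|c_\V-c_\p|\,dz$. Let $w=N^{0.6}$. The complement of $[w,L-w]$ contributes $O(w^2)$. For $z\in[w,L-w]$, Wald's identity gives
\[
N-\E c_\V(z)=\sum_{k\ge1}\PP(S_1[k]<A(1)-z)+o(1)=\frac{\lambda-z}{\mu}+O(1).
\]
Thus $|\E c_\V(z)-c_\p(z)|\le C(1+\epsilon)$. Moreover, $\int\Var c_\V(z)\,dz\le\sum_k\E|V_k-\E V_k|\le CN^{3/2}$. By the Cauchy--Schwarz inequality, the total is at most $C(w^2+N(1+\epsilon)+N^{5/4})\le\err$. \qed

\section{Proof of Lemma~\ref{lem:barrier}}
\label{app:barrier}

We first give a second construction of the free system, which is also used in Appendices~\ref{app:flat} and~\ref{app:couple}. Give each server its own i.i.d.\ sequence of batches, and let $A_n[j]$ be the sum of the first $j$ batches of server $n$. For the initial state $\x$, define
\[
P_{n,j}(t)=x_n+A_n[j]-S_n[t]\quad(j\ge0),\qquad \Lambda_t(z)=\#\{(n,j):P_{n,j}(t)\le z\}-t .
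\]
If server $n$ has received $K_n$ batches by time $t$, its queue length is $Q_n(t)=P_{n,K_n}(t)$. We call the $t$ points with $j<K_n$ \emph{used}. The sorted queue process has the law of $(F_t\x)_t$. Within this construction, $\Q(t)$ and $M(t)$ refer to the free system. The advantage is that $\Lambda_t(z)+t$ is a sum of $N$ independent terms that do not involve the routing.

\begin{claim}
\label{clm:count}
Let Assumption~\ref{ass} hold with $\alpha>3/4$. Suppose that $N^{1/2+\kappa}\le w\le N^{0.9}$ for a fixed $\kappa>0$, that $\osc\x\le L+w/4$, and that $t\le N^3$. The following hold w.o.p.
\begin{enumerate}[(i)]
\item $\Lambda_t=c_{\Q(t)}$ on $[M(t)+w,\,M(t)+L-w]$.
\item If $|\Lambda_t(z)-(z-z_0)/\mu|\le w$ on $[z_0-2\mu w,\,z_0+2L]$, then $\norm{\sort\Q(t)-\p-z_0}_\infty\le Cw$.
\end{enumerate}
\end{claim}
\begin{proof}
W.o.p., $\osc\Q(t)\le L+w/2$ by Lemma~\ref{lem:spread}(b), and the first $t+1$ batches of each server are within $w/4$ of $L$. Then every used point is at most $M(t)+w$, and every point with $j>K_n$ exceeds $M(t)+L-w$. This is (i).

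For (ii), we have $\Lambda_t(z_0-2\mu w)<0\le\Lambda_t(M(t)+w)$ and $\Lambda_t(M(t)+L-w)\le N<\Lambda_t(z_0+L+2\mu w)$. So $|M(t)-z_0|\le Cw$, and all queue lengths lie in $[z_0-Cw,z_0+L+Cw]$. By (i), their counting function is $(z-z_0)/\mu+O(w)$ on $[z_0+Cw,z_0+L-Cw]$. This gives (ii).
\end{proof}

\textbf{The initial state.} Let $\Gamma(z)=\E\min(A(1),z)/\lambda$, $z\ge0$, be the stationary-excess distribution of a batch. Put $x_n^\circ=\Gamma^{-1}((n-U_n)/N)$, where the $U_n$ are independent and uniform on $[0,1]$. Up to errors smaller than every power of $N$, $\Gamma(z)$ equals $z/\lambda$ for $z\le\lambda-N^{1/2+\kappa}$ and equals $1$ for $z\ge\lambda+N^{1/2+\kappa}$. So $x_n^\circ-\mu n$ is $O(1+\epsilon)$ for all but $O(N^{1/2+\kappa})$ indices, and is $O_\prec(\sqrt N)$ for all indices. This gives the two bounds on $\x^\circ-\p$.

\textbf{Concentration.} The average over $n$ of the laws of $x_n^\circ$ is $\Gamma$. A renewal process with this delay has mean measure $dz/\lambda$ on $[0,\infty)$. Hence, for $z\ge-\mu t/2$,
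\[
\E\Lambda_t(z)=\frac N\lambda\,\E(z+S_1[t])^+-t=\frac{z+\delta t}{\mu-\delta}+O(1).
\]
For $j\le C(1+t/N)$, the point $P_{n,j}(t)$ is w.o.p.\ within $u=N^\kappa\sqrt{t+N}$ of $(\mu-\delta)(n+jN)-\mu t$. These centers form an arithmetic progression. So, for $|z+\delta t|\le2L$, the count of server $n$ lies w.o.p.\ in an interval of length $d_n$, where $\sum_nd_n\le Cu$ and $d_n\le C(1+u/N)$. By~\eqref{eq:hoeff} and $\epsilon\le N^{1/4}$,
\begin{equation}
\label{eq:count}
\Lambda_t(z)=\frac{z+\delta t}{\mu}+O_\prec(r(t))\qquad\text{for }z\ge-\mu t/2,\ |z+\delta t|\le2L .
\end{equation}
Since $\Lambda_t$ is monotone, this holds simultaneously in $z$.

\textbf{Part (a).} Let $\rho=N^\kappa r(t)$ with $\kappa$ small. If $t<8\rho/\mu$, then $M(t)\ge-tS_{\max}\ge-C\rho$. So assume $t\ge8\rho/\mu$. For $s\le t$, \eqref{eq:count} gives $\Lambda_s(\rho-\delta s)\ge1$. Some unused point is then at most $\rho-\delta s$, so $M(s)\le\rho-\delta s$.

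Suppose that $M(t)\le-\delta t-2\rho$. The point used in slot $s=t-k$ is at $M(s)-S_n[s,t)$ at time $t$, where $n=n^*(s)$. If $k\ge8\rho/\mu$, this position is at most
\[
\rho-\delta t-(\mu-\delta)k+O_\prec(\sqrt k)\le-\delta t-\rho .
\]
If $k<8\rho/\mu$, use $M(t)\ge M(s)-\max_{n'}S_{n'}[s,t)$. The position is then at most $M(t)+O_\prec(\sqrt\rho)\le-\delta t-\rho$. Thus all $t$ used points are at most $-\delta t-\rho$, and $\Lambda_t(-\delta t-\rho)\ge0$. This contradicts~\eqref{eq:count}.

\textbf{Parts (b) and (c).} Apply Claim~\ref{clm:count}(ii) with $z_0=-\delta t$ and $w=N^{\kappa'}(\sqrt N+r(t))$, for arbitrarily small $\kappa'$. This gives (b). For (c), take $\kappa'<\min(\kappa,1/20)$. If $r(t)\ge\sqrt N$, the positive part vanishes w.o.p.\ by (b). Otherwise, by Claim~\ref{clm:count}(i) and~\eqref{eq:count}, it vanishes w.o.p.\ except at the lowest and highest $Cw$ ranks. These contribute $O(w^2)\le\err$. \qed

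\section{Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

Let $J=\Delta/N$ and $\zeta_n=P_{n,J}(\Delta)$. Define the periodic count
\[
\Pi_\zeta(z)=\sum_n\Big(\Big\lfloor\frac{z-\zeta_n}{L}\Big\rfloor+1\Big).
\]
This is what $\Lambda_\Delta(z)$ becomes when $P_{n,j}(\Delta)$ is replaced by $\zeta_n+(j-J)L$.

A sum of independent centered variables $V_i$ is within $\sum_i\E|V_i|^3/\sum_i\E V_i^2$, in $d_W$, of the Gaussian with the same variance~\cite{Goldstein}. By Assumption~\ref{ass}, we can therefore construct independent Gaussians $\zeta'_n$, with mean $x_n-\delta\Delta$ and variance $v\Delta$, such that
\begin{equation}
\label{eq:clt}
\E|\zeta_n-\zeta_n'|\le C .
\end{equation}

Translate $\x$ so that $x_1=0$. Let $u=N^{1/2+\kappa}$ and $|z|\le5L$. Since $\zeta_n\prec N^{1+\kappa/2}$, the points of each server cross $z$ at an index with $|j-J|\le N^\kappa$ w.o.p. For such $j$, we have $|P_{n,j}(\Delta)-\zeta_n-(j-J)L|\le u$ w.o.p. Therefore
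\[
\Pi_\zeta(z-u)\le\Lambda_\Delta(z)\le\Pi_\zeta(z+u).
\]
By~\eqref{eq:hoeff}, $\Pi_\zeta-\E\Pi_\zeta\prec u$. To compute the mean, note that
\[
\lfloor(z-\zeta_n)/L\rfloor\le\lfloor(z+u-\zeta_n')/L\rfloor+2|\zeta_n-\zeta_n'|/u,
\]
and that the same holds with $\zeta$ and $\zeta'$ exchanged. For a Gaussian $V$ of variance at least one, the Fourier series of the fractional part gives $\E\lfloor V\rfloor=\E V-\frac12+O(e^{-2\pi^2\Var V})$. Here $\Var(\zeta_n'/L)\ge cN^\kappa$. With~\eqref{eq:clt}, we obtain
\[
\E\Pi_\zeta(z)=\frac{z-z_0}{\mu}+O(u),\qquad z_0=\frac1N\sum_nx_n-\delta\Delta-\frac L2\in[-L,L].
\]
Claim~\ref{clm:count}(ii) with $w=N^{1/2+2\kappa}$ proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:gibbs}}
\label{app:gibbs}

Let $f$ be the density of $\mu(Z-1)$, which has mean zero and variance $\mu^2$. The product $\prod_if(h_{i+1}-h_i)$ is constant on its support. So $\h$ is a random walk loop with step density $f$, weighted by $e^{-\theta\sum h_i}\mathbf 1\{\h\ge0\}$. Bridges of this walk are affine images of uniform order statistics. Under diffusive scaling they converge to Brownian bridges, whenever the scaled endpoints converge.

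Measure height in units of $a$ and length in units of $\ell=1/(\theta a)=2a^2/\mu^2$. The limiting Brownian motion has variance $2$, and the weight of a nonnegative path $u(\cdot)$ becomes $\exp(-\int u)$. The Feynman--Kac kernel of $d^2/du^2-u$, with killing at zero, is
\[
\mathcal K_T(x,y)=\sum_ke^{-T\omega_k}\psi_k(x)\psi_k(y).
\]

The law~\eqref{eq:gibbs} is invariant under rotation and is log-concave. We use two facts about a seminorm $V$ of a log-concave vector: its $L^m$ norm is at most $C_m$ times its median~\cite{Borell}, and $\PP(V\le\eta\,\E V)\le C\eta$~\cite{Latala}. By the first fact, it suffices to prove (a)--(c) in distribution.

\textbf{The case $\tau<\infty$.} Put $\xi_i=h_i-h_0$, so that $\h=\min\h+(\xi-\min\xi)$. The density factorizes. The variable $\theta N\min\h$ has the law of $Z$ and is independent of $\xi$, and $\xi$ is a walk bridge tilted by $\exp(-\theta\sum_i(\xi_i-\min\xi))$. This tilt is a bounded, positive and continuous function of the scaled path. Hence the scaled interface converges in $C[0,\tau]$, which gives (b).

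In the limit, the starting height has density proportional to $\mathcal K_\tau(u,u)$. This is (a). The area of a standard Brownian bridge above its minimum has the law of $\mathcal B$~\cite{Vervaat}. Since $\theta\mu N^{3/2}\to\gamma$, we get (c).

\textbf{The case $\tau=\infty$.} We first prove that $h_0/a$ is tight in $(0,\infty)$. Let $\Xi(\theta)$ be the total weight of the loops. Mark $n\asymp N/\ell$ sites, with gaps between $\ell$ and $3\ell$. Across a gap, the density of the walk increment is at most $C/a$, and is at least $c/a$ on $[-a,a]$. Restricting the marked heights to $[a,2a]$ and all heights to $[0,3a]$ shows that $\Xi(\theta)\ge c^n$. On the other hand, integrating over $\min\h$ gives $\Xi(\theta/2)\le2f^{*N}(0)/(\theta N)\le C$. By Jensen's inequality,
\[
\tfrac12\theta N\,\E h_0\le\log\big(\Xi(\theta/2)/\Xi(\theta)\big)\le Cn,
\]
so $\E h_0\le Ca$. The marked heights divided by $a$ have joint density at most $C^n$. Their sum is therefore at most $\eta n$ with probability at most $(C\eta n)^n/n!$, which is below $1/2$ for small $\eta$. Thus $\E h_0\ge ca$. The second fact above now gives tightness in $(0,\infty)$.

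Fix $T$ and condition on the two heights at $\pm\lfloor T\ell\rfloor$. If their scaled values converge to $x,y>0$, the path between them converges to a Brownian bridge with the weight above. This gives (b). The limiting density at the midpoint is
\[
\mathcal K_T(x,u)\mathcal K_T(u,y)/\mathcal K_{2T}(x,y).
\]
As $T\to\infty$, $e^{T\omega_1}\mathcal K_T(x,\cdot)\to\psi_1(x)\psi_1$ in $L^2$, locally uniformly in $x$. So the midpoint density tends to $\psi_1^2$ in $L^1$, locally uniformly in $x,y>0$. The tightness of the boundary heights is uniform in $T$ by rotation invariance, and (a) follows.

Two disjoint windows are conditionally independent given their endpoints. The same argument therefore shows that two scaled heights are asymptotically independent whenever their distance divided by $\ell$ tends to infinity. Since $\ell=o(N)$ and the moments are bounded, the variance of $\sum_ih_i/(Na)$ tends to zero. Its mean tends to $\int u\psi_1^2\,du=2\omega_1/3$. This last value is the derivative at $s=1$ of the lowest Dirichlet eigenvalue $s^{2/3}\omega_1$ of $-d^2/du^2+su$. \qed

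\section{Proof of Proposition~\ref{prop:couple}}
\label{app:couple}

\textbf{Part (a).} A normally reflected Brownian motion in a polyhedron, with variance $v$ and constant drift $\mathbf m$, has invariant density $\exp(2\langle\mathbf m,\y\rangle/v)$; see~\cite{Williams}. This gives the invariance.

For the comparisons, let $K_2\subset K_1$, with each set equal to $K$ or $K_+$. Let $\y(t)$ and $\y'(t)$ be reflected in $K_1$ and $K_2$, with the same driving increments and with reflection terms $\mathbf k$ and $\mathbf k'$. We have $\y\wedge\y'\in K_1$ and $\y\vee\y'\in K_2$. Normal reflection then gives $\langle(\y-\y')^+,d\mathbf k\rangle\le0\le\langle(\y-\y')^+,d\mathbf k'\rangle$. Hence $\norm{(\y-\y')^+}_2^2$ is nonincreasing. This proves that $G$ and $\Psi$ are monotone and that $G\le\Psi$.

\textbf{Folding.} The reflections in the hyperplanes $y_i-y_j\in L\mathbb Z$ generate the permutations and the zero-sum translations in $L\mathbb Z^N$. The set $K$ is a fundamental domain for this group. The point of $K$ in the orbit of $\zeta$ is given by
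\[
\fold(\zeta)_i=\min\{z:\Pi_\zeta(z)\ge i\},\qquad 1\le i\le N,
\]
because this expression is constant on orbits and is the identity on $K$. Thus $c_{\fold\zeta}$ is $\Pi_\zeta$ clipped to $[0,N]$. The map $\fold$ is monotone, preserves the coordinate sum and commutes with adding scalars. So it is nonexpansive in $\ell^1$ and in $\ell^\infty$~\cite{CT}. By the reflection principle, $(G_t^{\delta'}\y)_t$ has the law of $(\fold(\y+\xi(t)))_t$, where $\xi$ is the driving Brownian motion started at zero.

\textbf{Part (b).} Hermite's identity reads $\sum_{n=1}^N(\lfloor(z-\mu n)/L\rfloor+1)=\lfloor z/\mu\rfloor$. It gives $\E\Pi_{\p+\xi(t)}(z)=(z+\delta't)/\mu+O(1)$. As in~\eqref{eq:count}, the fluctuation is $O_\prec(r(t))$. The oscillation of $\xi$ on unit time intervals is $O_\prec(1)$. Hence
\[
\sup_{t\le\Delta}\norm{G_t^{\delta'}\p-\p+\delta't}_\infty\prec r(\Delta).
\]
Let $\chi=\sup_{t\le\Delta}\norm{(\p-G_t^{\delta'}\y)^+}_\infty$. By monotonicity, $\chi=0$ w.o.p.\ and $\E\chi^2\le N^C$. Up to time $\Delta$, the path $G_t^{\delta'}\y+\chi$ stays in $K_+$, so it equals $\Psi_t^{\delta'}(\y+\chi)$ by pathwise uniqueness. Therefore $0\le\Psi_\Delta^{\delta'}\y-G_\Delta^{\delta'}\y\le\chi$, and (b) follows.

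\textbf{Part (c).} The hypotheses give $\Delta\le CN^{2-\kappa}$ and $\delta\Delta+r(\Delta)\le C\sqrt N$. Use the construction of Appendix~\ref{app:barrier}, started at $\y$, and omit the time argument $\Delta$. Let $J=\Delta/N\ge2$ and $\zeta_n=P_{n,J}$. By the coupling~\eqref{eq:clt}, $\fold\zeta$ is within $CN$ of $G_\Delta\y$ in expected $\ell^1$ distance. It remains to bound the mean of $\int|c_\Q-c_{\fold\zeta}|\,dz$. This integral is polynomially bounded, so we may work on events that hold w.o.p.

Let $w=N^{0.6}$. Since $\norm{\y-\x^\circ}_\infty\le w/2$ w.o.p., Lemmas~\ref{lem:mono} and~\ref{lem:barrier}(b) give $\norm{\sort\Q-\p}_\infty\le w$. By Claim~\ref{clm:count}(i), $\Lambda=c_\Q$ on $[3w,L-3w]$. Also $\Lambda\le0$ below $\min\Q$, and $\Lambda\ge N$ above $\max\Q$. Next, w.o.p.,
\begin{equation}
\label{eq:near}
|\zeta_n-\mu n|\le u:=w+N^{\kappa/4}\sqrt\Delta=o(N),\qquad |P_{n,J+j}-\zeta_n-jL|\le w\quad(|j|\le2).
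\end{equation}
So $\Lambda(z-w)\le\Pi_\zeta(z)\le\Lambda(z+w)$ on $[-L/2,3L/2]$. It follows that $\norm{\fold\zeta-\p}_\infty\le Cw$ as well. With $I=[3w,L-3w]$, we get
\[
\int|c_\Q-c_{\fold\zeta}|\,dz\le Cw^2+\int_I|\Lambda-\Pi_\zeta|\,dz .
\]

Let $\mathcal I$ be the set of indices within $Cu$ of $1$ or $N$. By~\eqref{eq:near}, on $I$ we have $\Lambda-\Pi_\zeta=D_1+D_{-1}$, where
\[
D_j(z)=\sum_{n\in\mathcal I}\big(\mathbf 1\{P_{n,J+j}\le z\}-\mathbf 1\{\zeta_n+jL\le z\}\big).
\]
The terms of this sum are independent. Hence
\[
\int\Var D_j(z)\,dz\le\sum_{n\in\mathcal I}\E|P_{n,J+j}-\zeta_n-jL|\le CN^{3/2},
\]
and $\E\int_I|D_j-\E D_j|\,dz\le CN^{5/4}$ by the Cauchy--Schwarz inequality.

For the mean, $P_{n,J+j}$ and $\zeta_n+jL$ are each within $C$ of a Gaussian in $d_W$, as in~\eqref{eq:clt}. The two means differ by $\epsilon$, and the two variances are $v\Delta+jN\sigma_N^2$ and $v\Delta$. Therefore
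\[
\int|\E D_j|\,dz\le\sum_{n\in\mathcal I}d_W(P_{n,J+j},\zeta_n+jL)\le Cu\Big(1+\epsilon+\frac N{\sqrt\Delta}\Big)\le CN^{5/4}.
\]
This proves (c). \qed

\section{Proof of Claim~\ref{clm:tail}}
\label{app:tail}

Let $T(B)=\E\norm{(\R-\p-B)^+}$, which is nonincreasing in $B$. Under Assumption~\ref{ass}, $X$ is a sum of $N$ i.i.d.\ bounded terms of mean $-\delta$, so $\PP(q>z)\le e^{-c\delta z}$. By~\eqref{eq:crude} and Lemma~\ref{lem:spread}, $\max\R\le CN$ w.o.p. Thus $T(B_0)\le1$ for some $B_0=O(N)$.

Suppose that $H\le B\le B_0$. Put $t=\lceil B/\delta\rceil\in[N,N^{2.6}]$, $\rho=N^{\kappa/4}r(t)$ and $\x=\x^\circ+\delta t+\rho$. By Lemma~\ref{lem:barrier}(a), $\Phi_t\x=F_t\x$ w.o.p. Stationarity and Lemmas~\ref{lem:mono}(a) and~\ref{lem:barrier}(c) give
\[
T(2\rho)\le\E\norm{(\R-\x)^+}+\E\norm{(\Phi_t\x-\p-2\rho)^+}\le T(B)+\err .
\]
Since $t\le CBa^3$, $a\le B$ and $a^2\le CN$, we have $r(t)\le C\sqrt{Ba}$. So $2\rho\le CN^{-\kappa/4}B$. Starting from $B_0$, a bounded number of such steps brings the level below $H$. \qed

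\section{Proof of Claim~\ref{clm:min}}
\label{app:min}

Consider the following draining process, started from a sorted vector $\x$. In slot $t$, record the smallest coordinate as $m_t(\x)$ and remove it. Then subtract the services by rank from the other coordinates, and sort them. Induction, with the sorting inequality in the proof of Lemma~\ref{lem:mono}, gives
\[
\sum_{t<N}(m_t(\x)-m_t(\x'))^+\le\norm{(\x-\x')^+}.
\]
Run the real system from $\R$ with the same ranked services. Again by induction, its $N-t$ smallest queues at time $t$ are bounded by the positive parts of the remaining coordinates. Hence $M(t)\le m_t(\R)^+$.

We next bound $m_t(\Y)$ for $t<N/2$. Its law given $\Y$ is unchanged if services are assigned by label. Only $t$ coordinates have been removed, so $m_t(\Y)$ is then at most the $(t+1)$th smallest of the numbers $Y_n-S_n[t]$. Let
\[
w=\lceil N^{1/2+\kappa}\rceil=o(a^2),\qquad \rho=N^{1/4+\kappa}=o(a),\qquad h_t^*=\max_{|n-t|\le w}h_n .
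\]
The number of indices $1\le n\le t+w$ with $\mu n-S_n[t]\le\rho$ has mean at least $t+\rho/\mu-2$. By~\eqref{eq:hoeff}, it fluctuates by $O_\prec(\sqrt w)$, so it exceeds $t$ w.o.p.

Each such index satisfies $Y_n-S_n[t]\le h_t^*+\rho$ w.o.p. For $n\ge t-w$ this follows from the definition of $h_t^*$. For $n<t-w$ the left side is negative, because $\max\h\prec\sqrt N$. Thus $m_t(\Y)\le h_t^*+\rho$ w.o.p.

Couple $\R$ and $\Y$ as in~\eqref{eq:main}. By Proposition~\ref{prop:gibbs}(b),
\[
\sum_{t<N/2}\E(M(t)-h_t)^+\le\E\norm{\R-\Y}+\sum_{t<N/2}\E(h_t^*-h_t)+N\rho+1=o(Na).
\]
So some $t$ has $\E(M(t)-h_t)^+=o(a)$. Since $M(t)$ has the law of $\oM$ and $h_t$ has the law of $h_0$, the claim follows. \qed

\end{document}
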